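# The Optimal Size of Certified Sliced Wasserstein Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch of a probability distribution is most useful when each comparison comes with an interval guaranteed to contain the true distance. We study how narrow this interval can be for the squared sliced 2-Wasserstein distance, given $B$ bits per measure in a fixed dimension $d\ge2$. Our main result is that every sketch, deterministic or randomized, has worst-case expected width $\Omega(B^{-\alpha_d})$, where
$$\alpha_d=1+\frac1{2d}+\frac1{d(d+1)}.$$
In the plane, $\alpha_2=17/12$. The bound holds already for measures whose slices have Lipschitz quantiles, and it holds for point clouds. We match it up to constants on a class that includes Lipschitz quantiles and all densities bounded below on the ball. On the same class, the optimal root-mean-square error without a certificate is $\Theta(B^{-1-3/(2d)})$. Certification therefore has a polynomial cost in storage.

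## 1 Introduction

When many distributions must be compared, one would like to compress each of them once and still know how wrong a comparison can be. The sliced Wasserstein distance (Rabin et al., 2012) suits this task because it is an $L^2$ distance between projected quantile functions.

Akbari et al. (2026) store $M$ centroids on each of $L$ slices and derive computable certificates for the finite-direction distance. For Lipschitz quantiles and cells of mass $O(1/M)$, their squared-distance error is $O(M^{-2})$. Passing to the full sliced distance adds an expected error $O(L^{-1/2})$. These guarantees reach accuracy $\varepsilon$ with about $\varepsilon^{-5/2}$ stored numbers.

In this work we ask how far this can be improved if the sketch may be arbitrary. The difficulty for a lower bound is that the target averages over directions, so a comparison cannot inspect one slice. It also cannot prescribe the slices separately, since they must come from one positive measure. We construct measures in which a coarse density modulates the phase of a fine oscillation carried by a segment. This nonlinear interaction determines the optimal exponent.

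Our contributions are:

- **A lower bound for all certificates.** No $B$-bit sketch has width $o(B^{-\alpha_d})$, even if the second measure is left uncompressed (Theorem 2).
- **A matching sketch.** The bound is attained on regular measures, with no logarithmic loss (Theorem 3).
- **The cost of certification.** The same two theorems give the optimal rate for randomized estimates, which is polynomially faster.
- **Point clouds and finite directions.** The lower bound extends to finitely supported inputs. For Lipschitz quantiles, $B^{-\alpha_d}$ is also the optimal rate uniformly over finite direction sets (Corollary 5).

The table lists the exponent $\kappa$ for which accuracy $\varepsilon$ takes storage $\varepsilon^{-\kappa}$ under Lipschitz quantiles.

| Guarantee | General $d$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Akbari et al., including direction error | $5/2$ | $5/2$ | $5/2$ |
| Certificate from hinge-loss summaries, up to logarithms (Section 2) | $\frac{2d}{d+3}$ | $4/5$ | $1$ |
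| **Optimal certificate** | $\frac{2d(d+1)}{2d^2+3d+3}$ | $12/17$ | $4/5$ |
| **Optimal estimate** | $\frac{2d}{2d+3}$ | $4/7$ | $2/3$ |

The results concern storage. Our matching sketches use covering arguments and are not claimed to be fast. Constants depend on the dimension.

## 2 Related Work

**Distribution sketches.** The closest work is Akbari et al. (2026), from which we take the goal of certification and the Lipschitz-quantile hypothesis. Nguyen (2025) gives probabilistic guarantees for streaming rank summaries of the slices. Both papers analyze particular constructions, and neither bounds the size of arbitrary sketches from below.

**Zonoids and hinge losses.** Zonoid approximation (Matoušek, 1996; Siegel, 2023) gives summaries of size $\tilde O(\varepsilon^{-2d/(d+3)})$ that determine every integral $\int(t-\theta^\top x)_+\,d\mu$ to within $\varepsilon$. Li et al. (2023) show that this size is optimal for those queries. A Legendre transform in $t$ recovers the integrated quantiles, and integration by parts then certifies squared sliced distances. This is the best certified rate that we can derive from earlier work, and it needs no regularity. The accompanying lower bound queries individual directions, so it does not apply to their average.

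**Sliced geometry.** We use the Hilbert embedding by quantiles (Kolouri et al., 2016). Park and Slepčev (2023) compare the sliced distance with the $\dot H^{-(d+1)/2}$ norm under two-sided density bounds. Proposition 4 relies on a related comparison and on a functional studied by Bobkov and Ledoux (2019) and Manole et al. (2022).

**Entropy and inner products.** The upper bounds use classical covering theorems (Dudley, 1967; Pajor and Tomczak-Jaegermann, 1986; Carl, 1997). They also use random projection and rounding, as in Alon and Klartag (2017). In the lower bound, forming the input from a sum of tests is an idea familiar from entropy duality (Tomczak-Jaegermann, 1987). Inequality (7) is a standard information bound (compare Russo and Zou, 2016).

## 3 Certified Sketches

**Notation.** Fix $d\ge2$. Inputs are probability measures on the closed unit ball of $\mathbb R^d$. Let $Q_\mu(\theta,\cdot)$ be the quantile function of $\theta^\top X$ for $X\sim\mu$, and let $\sigma$ be the uniform law on $\mathbb S^{d-1}$. Then
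$$\mathrm{SW}_2^2(\mu,\nu)=\|Q_\mu-Q_\nu\|_{\mathcal H}^2,\qquad \mathcal H=L^2(\sigma\otimes ds).$$
Replacing $\sigma$ by the uniform law on $\Theta=(\theta_1,\dots,\theta_L)$ gives $\mathrm{SW}_{2,\Theta}^2$.

### 3.1 Certificates and estimates

**Definition 1 (sketches).** A *$B$-bit sketch* on a class $\mathcal K$ is a map $S:\mathcal K\to\{0,1\}^B$. Encoder and decoder may use shared and private random coins. A *certificate* is an interval $I(S\mu,S\nu)$ that always contains $\mathrm{SW}_2^2(\mu,\nu)$. An *estimate* is a number $\hat D(S\mu,S\nu)$. Taking infima over all such schemes, set
$$\mathrm{Cert}_B(\mathcal K)=\inf\sup_{\mu,\nu\in\mathcal K}\mathbb E|I|,\qquad
\mathrm{Est}_B(\mathcal K)=\inf\sup_{\mu,\nu\in\mathcal K}\big(\mathbb E|\hat D-\mathrm{SW}_2^2(\mu,\nu)|^2\big)^{1/2}.$$

Any deterministic error bound $\varepsilon$ gives a certificate of width $2\varepsilon$. The definition also permits widths that depend on the data, such as those computed from residual energies.

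### 3.2 Regularity classes

Let $\mathcal L_A$ consist of the measures for which every $Q_\mu(\theta,\cdot)$ is $A$-Lipschitz. Let $\gamma$ be the one-dimensional marginal of the uniform law on the ball, with density $f(t)\propto(1-t^2)^{(d-1)/2}$ and distribution function $F_\gamma$. Let $\mathcal R_A$ consist of the measures for which every $F_\gamma\circ Q_\mu(\theta,\cdot)$ is $A$-Lipschitz.

Then $\mathcal L_A\subset\mathcal R_{A\|f\|_\infty}$. The class $\mathcal R_A$ also contains every measure that dominates $1/A$ times the uniform law on the ball. Atoms are allowed.

## 4 Theory

### 4.1 Lower bounds

**Theorem 2 (limits of sketching).** There are $A_0,c>0$, depending only on $d$, such that for every class $\mathcal K\supset\mathcal L_{A_0}$ and every $B\ge1$,
$$\mathrm{Cert}_B(\mathcal K)\ge cB^{-\alpha_d},\qquad \mathrm{Est}_B(\mathcal K)\ge cB^{-1-3/(2d)}.$$
Both bounds hold even if the decoder receives $\nu$ in full.

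The proof is in Appendices A.1–A.3. Informally, the exponents arise as follows. The input has $N\asymp h^{-d}$ bumps of width $h$, which change its projected distribution functions by about $h^{(d+1)/2}$. The query has an oscillating density on a segment, which makes its quantiles oscillate with amplitude and wavelength about $h$. The typical correlation of these two effects is
$$h^{(d+1)/2}\cdot h\cdot N^{-1/2}=h^{d+3/2}.$$
With $B\asymp N$, this is the rate for estimates.

Now add to the query $K\asymp r^{-d}$ bumps of width $r=h^{2/(d+1)}$. They shift the quantile levels by a fraction of a wavelength, and so modulate the phase of the oscillation. Well-chosen signs for these bumps increase the correlation by a factor $\sqrt K$. A certificate must allow for that choice, and $h^{d+3/2}\sqrt K\asymp h^{d\alpha_d}$.

### 4.2 Matching upper bounds

**Theorem 3 (optimal sketches).** For $A\ge1$ there is $C=C(d,A)$ such that for every $B\ge1$,
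$$\mathrm{Cert}_B(\mathcal R_A)\le CB^{-\alpha_d},\qquad \mathrm{Est}_B(\mathcal R_A)\le CB^{-1-3/(2d)}.$$
The first bound is attained deterministically.

We use two properties of $\mathcal Q=\{Q_\mu:\mu\in\mathcal R_A\}\subset\mathcal H$, proved in Appendix A.4.

**Proposition 4 (entropy and linear approximation).** With $C=C(d,A)$:

(a) For every $\delta>0$, the set $\mathcal Q$ is covered by $\exp(C\delta^{-2d/(d+1)})$ balls of radius $\delta$.

(b) There are increasing orthogonal projections $P_i$, $i\ge0$, of rank at most $C2^{id}$, such that $\|x-P_ix\|\le C2^{-i}$ for all $x\in\mathcal Q$.

*Proof of the certificate bound in Theorem 3.* Let $h=2^{-n}$ and $\beta=d/2+1/(d+1)$. Put $\Delta_i=P_i-P_{i-1}$ for $0\le i\le n$, with $P_{-1}=0$, and put $\Delta_{n+1}=\mathrm{Id}-P_n$. Define seminorms
$$|u|_i=\sup_{y\in\mathcal Q}|\langle u,\Delta_iy\rangle|.$$
The set $\Delta_i\mathcal Q$ lies within $C2^{-i}$ of the origin and inherits the bound in (a). By Dudley's inequality, the Gaussian width of $\pm\Delta_i\mathcal Q$ satisfies
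$$w_i\le C\int_0^{C2^{-i}}\delta^{-d/(d+1)}\,d\delta\le C2^{-i/(d+1)}.$$

The dual Sudakov inequality states that the Hilbert unit ball is covered by $\exp(Cw_i^2/\varepsilon^2)$ balls of $|\cdot|_i$-radius $\varepsilon$. Its finite-dimensional form suffices, applied to a finite net of $\Delta_i\mathcal Q$. Thus $\exp(C2^{id})$ balls of radius $2^{-i\beta}$ suffice.

For $i\le n$, the seminorm factors through a space of dimension at most $C2^{id}$. The volume bound therefore reduces the radius to $2^{i-n}h^\beta$, using $\exp(C2^{id}(n+1-i))$ balls in total. Intersecting all $n+2$ covers partitions the unit ball into $\exp(Ch^{-d})$ pieces. Within each piece,
$$\sup_{y\in\mathcal Q}|\langle u-u',y\rangle|\le Ch^\beta.$$

By (a), $\exp(Ch^{-d})$ balls of radius $h^{(d+1)/2}$ cover $\mathcal Q$. Subdivide each by a scaled copy of this partition. If $x,x'\in\mathcal Q$ share a cell and $y\in\mathcal Q$, then
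$$\big|\|x-y\|^2-\|x'-y\|^2\big|=|\langle x-x',x+x'-2y\rangle|\le Ch^{(d+1)/2+\beta}=Ch^{d\alpha_d}.$$
The sketch names a cell containing $Q_\mu$, which takes $O(h^{-d})$ bits. The certificate is the smallest interval containing all squared distances between the two named cells. Take $h\asymp B^{-1/d}$, or output $[0,4]$ if $B$ is below a constant. ∎

The bound for estimates is proved in Appendix A.5.

### 4.3 Point clouds and finite directions

**Corollary 5 (discrete inputs and slices).**

(a) The certificate lower bound holds on the class of finitely supported measures.

(b) On $\mathcal L_A$, the quantity $\mathrm{SW}_{2,\Theta}^2$ has $B$-bit certificates of width $C(d,A)B^{-\alpha_d}$, for every $\Theta$ and $L$.

(c) Let $A\ge A_0$, and let $\Theta$ consist of $L\ge C(d)B^4$ independent uniform directions. With probability at least $1/2$, the width in (b) is optimal up to a constant.

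The proof is in Appendix A.6.

## 5 Conclusion

For regular measures, certifying the squared sliced Wasserstein distance to width $\varepsilon$ takes $\Theta(\varepsilon^{-1/\alpha_d})$ bits. This is $o(1/\varepsilon)$ in every fixed dimension, but polynomially more than estimation requires. The lower bound also holds on the class of all measures, where we have not proved a matching upper bound. Attaining the optimal rate with fast construction and comparison remains open.

## References

- E. Akbari, J. Liu, K. Hamm, S. Kolouri (2026). Sliced Wasserstein sketches with error certificates. arXiv:2610.20788.
- N. Alon, B. Klartag (2017). Optimal compression of approximate inner products and dimension reduction. *FOCS*.
- S. Bobkov, M. Ledoux (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. AMS* 261.
- B. Carl (1997). Metric entropy of convex hulls in Hilbert spaces. *Bull. London Math. Soc.* 29.
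- R. Dudley (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1.
- S. Kolouri, Y. Zou, G. Rohde (2016). Sliced Wasserstein kernels for probability distributions. *CVPR*.
- Y. Li, H. Lin, D. Woodruff (2023). The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*.
- T. Manole, S. Balakrishnan, L. Wasserman (2022). Minimax confidence intervals for the sliced Wasserstein distance. *Electron. J. Stat.* 16.
- J. Matoušek (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.* 177.
- K. Nguyen (2025). Streaming sliced optimal transport. arXiv:2505.06835.
- A. Pajor, N. Tomczak-Jaegermann (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS* 97.
- S. Park, D. Slepčev (2023). Geometry and analytic properties of the sliced Wasserstein space. arXiv:2311.05134.
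- J. Rabin, G. Peyré, J. Delon, M. Bernot (2012). Wasserstein barycenter and its application to texture mixing. *SSVM 2011*.
- D. Russo, J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- J. Siegel (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.
- N. Tomczak-Jaegermann (1987). Dualité des nombres d'entropie pour des opérateurs à valeurs dans un espace de Hilbert. *C. R. Acad. Sci. Paris* 305.

## Appendix A: Proofs

In A.1–A.3, $h$ is sufficiently small and $r=h^{2/(d+1)}$, so $h/r\to0$. Constants depend only on $d$. They do not depend on the parameter $\eta$ of A.2 until it is fixed in A.3.

### A.1 A linear model

Write $x=(x_1,x')$. For $p\in\mathbb R^{d-1}$, put
$$\ell_p(x)=x_1+p\cdot x',\qquad \langle p\rangle=(1+|p|^2)^{1/2},\qquad m(p)=\langle p\rangle^{-d-2}.$$
The image of $u\,dx$ under $\ell_p$ has density $Ru(p,t)=\int u(t-p\cdot x',x')\,dx'$. Its Fourier transform in $t$ is $\hat u(\tau,\tau p)$. The substitution $\zeta=(\tau,\tau p)$ has $d\zeta=|\tau|^{d-1}d\tau\,dp$.

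Fix a smooth even probability density $\phi_0$ supported in $\{|x|\le1/6\}$. Let $k=d+2$, $\phi=\partial_1^k\phi_0$, and $\Phi=R\phi$. Rescaling the marginals of $\phi_0$ gives, for $i\le2$,
$$|\partial_t^i\Phi(p,t)|\le C\langle p\rangle^{-2}\,\mathbf 1\{|t|\le\langle p\rangle\}.\tag{1}$$

We use the grids
$$X_r=r\mathbb Z^d\cap[-1,1]^d,\qquad X_h=(x_0+h\mathbb Z^d)\cap[-\Lambda,\Lambda]^d,$$
where $\Lambda=\Lambda(d)\ge1$ and $x_0$ are chosen in Lemma 7. Their sizes are $K\asymp r^{-d}$ and $N\asymp h^{-d}$. For $\rho\in\{h,r\}$ and $b\in\mathbb R^{X_\rho}$, define
$$u_{\rho,b}=\sum_{z\in X_\rho}b_z\,\phi\Big(\frac{\cdot-z}\rho\Big),\qquad
T_\rho b=\rho^{\frac{1-d}2}Ru_{\rho,b}=\rho^{\frac{d-1}2}\sum_zb_z\,\Phi\Big(p,\frac{t-\ell_p(z)}\rho\Big).$$
The signed density $\rho\,\partial_1u_{\rho,b}$ has zero mass and is bounded by $C\|b\|_\infty$. Its projection has distribution function $\rho^{(d+1)/2}T_\rho b$.

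**Lemma 6 (projected bumps).**

(a) In $L^2(dp\,dt)$, we have $\|T_hb\|_2\le Ch^{d/2}|b|$, and $\|(r\partial)^\beta T_rv\|_2\le Cr^{d/2}|v|$ for all multi-indices $|\beta|\le d$.

(b) Let $v$ be uniform on $\{\pm1\}^K$. At every $(p,t)$, for $i\le2$,
$$\|(r\partial_t)^iT_rv\|_{L^4(v)}\le C\langle p\rangle^{-2},\qquad |(r\partial_t)^iT_rv|\le Cr/h.$$

*Proof.* For $u\in C_c^\infty$, Plancherel's theorem gives
$$\|R(\rho\partial_1)^ku\|_2^2=\frac{\rho^{d-1}}{2\pi}\int|\rho\zeta_1|^{2k+1-d}|\hat u|^2\,d\zeta\le C\rho^{d-1}\big(\|u\|_2^2+\|(\rho\partial_1)^ku\|_2^2\big).$$
Apply this to $u=\sum_z b_z\phi_0((\cdot-z)/\rho)$, whose terms have disjoint supports. For derivatives, use $\partial_tR=R\partial_1$ and $\partial_{p_i}R=-R\,x_i'\partial_1$, and apply it to $(r\partial_1)^{|\beta|}u$ times a monomial in $x'$. This proves (a).

The slab $|t-\ell_p(z)|\le r\langle p\rangle$ has width $2r$, so it contains $O(r^{1-d})$ points of $X_r$. Part (b) follows from (1), using Khintchine's inequality for the first bound and $r^{(1-d)/2}=r/h$ for the second. ∎

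List as $(\omega_j,\omega_ja_j)$, $1\le j\le J$, the points of $r^{-1}\mathbb Z^d$ with $1/h\le\omega_j\le2/h$ and $|\omega_ja_j|\le1/h$. Then $|a_j|\le1$ and $JK\asymp N$. Put $\varphi_j(p,t)=\omega_j(t-p\cdot a_j)$. Define the $N\times JK$ matrix $\mathsf G=[\mathsf G_1\cdots\mathsf G_J]$ by
$$\langle b,\mathsf G_jv\rangle=(hr)^{-d/2}\iint m\,(T_hb)\,(\cos\varphi_j)\,(T_rv)\,dp\,dt.\tag{2}$$

**Lemma 7 (many independent tests).** One can choose $\Lambda$ and $x_0$ so that $\|\mathsf G\|_{\mathrm{op}}\le C$ and $\|\mathsf G\|_F^2\ge cN$.

*Proof.* The waves $e^{\mathrm i\varphi_j}$ have distinct frequencies $\kappa_j\in r^{-1}\mathbb Z^d$. Let $g_j=T_rv_j$, and take Fourier transforms in $(p,t)$. Since $\sum_j\langle r(\zeta-\kappa_j)\rangle^{-2d}\le C$, Cauchy–Schwarz gives
$$\Big|\sum_j\hat g_j(\zeta-\kappa_j)\Big|^2\le C\sum_j\langle r(\zeta-\kappa_j)\rangle^{2d}|\hat g_j(\zeta-\kappa_j)|^2.$$
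Integrating and using Lemma 6(a), we get $\|\sum_jg_j\cos\varphi_j\|_2^2\le Cr^d\sum_j|v_j|^2$. With the bound on $T_h$, this proves $\|\mathsf G\|_{\mathrm{op}}\le C$.

Now fix a column $(j,z)$ and drop the index $j$. Its entry at $x\in X_h$ is
$$G(x)=(hr)^{-1/2}\iint m(p)\,\Phi\Big(p,\frac{t-\ell_p(x)}h\Big)\cos\varphi\;\Phi\Big(p,\frac{t-\ell_p(z)}r\Big)\,dt\,dp.$$
This formula defines $G$ on all of $\mathbb R^d$. Parseval's identity in $t$ gives $G(x)=\int H(\zeta)e^{\mathrm i\zeta\cdot x}d\zeta$, where
$$H(\tau,\tau p)=\frac{(hr)^{1/2}}{4\pi|\tau|^{d-1}}\,m(p)\,\overline{\hat\Phi(p,h\tau)}\sum_\pm\hat\Phi\big(p,r(\tau\mp\omega)\big)\,e^{\mp\mathrm i\omega p\cdot a-\mathrm i(\tau\mp\omega)\ell_p(z)}$$
and $\hat\Phi(p,s)=(\mathrm is)^k\hat\phi_0(s,sp)$.

Since $\hat\phi_0\ge\cos1>1/2$ on $\{|\zeta|\le6\}$, we have $|\hat\Phi(p,s)|\ge1/2$ for $|p|\le1$ and $1\le s\le3$. Consider the region $|p|\le1$, $1\le r(\tau-\omega)\le2$, which has $\zeta$-volume at least $ch^{1-d}/r$. There $1\le h\tau\le3$, and $\hat\Phi(p,r(\tau+\omega))$ tends uniformly to zero with $h$. Hence $|H|\ge c(hr)^{1/2}h^{d-1}$ on this region, and
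$$\int G^2\,dx\ge ch^d.\tag{3}$$

We next localize this integral. For every $n$, the function $\hat\Phi(p,s)$ and its first derivatives are bounded by $C_n|s|^{k-1}\langle s\rangle^{-n}$. By the chain rule,
$$|\nabla_\zeta H|\le|\partial_\tau H|+2\langle p\rangle|\tau|^{-1}|\nabla_pH|.$$
The phases have $\tau$-derivative $O(\langle p\rangle)$ and $p$-gradient $O(h^{-1}+|\tau|)$. The factor $|h\tau|^{k-1}$ absorbs all negative powers of $h\tau$, and we obtain
$$|\nabla_\zeta H|\le C(hr)^{1/2}h^{d-1}\,m(p)\langle p\rangle\,\langle h\tau\rangle^{-d}\sum_\pm\langle r(\tau\mp\omega)\rangle^{-1}.$$
Also, $H$ extends continuously by zero to $\zeta_1=0$. Integration against $|\tau|^{d-1}d\tau\,dp$ therefore gives
$$\int|x|^2G^2\,dx=C\|\nabla H\|_2^2\le Ch^d.$$
Together with (3), this shows that $\int_{[-\Lambda,\Lambda]^d}G^2\ge ch^d$ for a sufficiently large $\Lambda(d)$.

For $x_0$ uniform in $[0,h)^d$, the expected squared norm of each column is $h^{-d}\int_{[-\Lambda,\Lambda]^d}G^2\ge c$. Some $x_0$ thus gives $\|\mathsf G\|_F^2\ge cJK$. ∎

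### A.2 Realizing the model by measures

In this subsection $F_\mu(p,\cdot)$ and $Q_\mu(p,\cdot)$ refer to projections by $\ell_p$. We construct measures of a common mass $\mathfrak m$ in a fixed box, and compare them by
$$\mathsf S(\mu,\nu)=\int m(p)\int_0^{\mathfrak m}(Q_\mu-Q_\nu)^2\,ds\,dp.$$
For a uniform direction $\pm(1,p)/\langle p\rangle$, the density of $p$ is proportional to $\langle p\rangle^{-d}$. So, after normalizing the mass and shrinking the box into the unit ball, $\mathsf S$ is a constant multiple of $\mathrm{SW}_2^2$.

**Background.** Let $\eta>0$ be small, and set
$$P=\eta^{-2},\qquad C_0=\sqrt d\,(\Lambda+1),\qquad \Lambda_1=2C_0\langle P\rangle+3.$$
The function $T_hb$ vanishes outside $\Omega=\{|t|\le C_0\langle p\rangle\}$, and $\iint_\Omega m^2\le C$.

Let $\Pi=[-\Lambda_1,\Lambda_1]\times[-\Lambda-1,\Lambda+1]^{d-1}$. For $|a|\le1$, let $\lambda_a$ be $c_0$ times the sum of:

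- Lebesgue measure on $\Pi$;
- length measure on the edges of $\Pi$;
- length measure on each of the two segments $[-\Lambda_1,\Lambda_1]\times\{\pm a\}$, counted twice if $a=0$.

Here $c_0^{-1}=(2\Lambda+2)^{d-1}+2^{d-1}+2$, so the mass per unit of $x_1$ is one. The total mass $\mathfrak m$ does not depend on $a$. By central symmetry,
$$F_{\lambda_a}(p,t)=\mathfrak m/2+t\qquad\text{for }|p|\le P,\ |t|\le C_0\langle P\rangle+1,\tag{4}$$
because these hyperplanes meet $\Pi$ only where $|x_1|\le\Lambda_1-2$.

**Inputs and queries.** Let $U_j(y)=\eta\omega_j^{-1}\sin(\omega_jy)$ between two zeros $\pm y_*$ with $y_*\in[\Lambda_1-1,\Lambda_1]$, and let $U_j=0$ elsewhere. For $b\in[-1,1]^N$, $v\in\{\pm1\}^K\cup\{0\}$, and $e\in\{0,1\}$, define
$$\mu_b=\lambda_0+\eta h\,\partial_1u_{h,b}\,dx,\qquad
\nu^e_{j,v}=\lambda_{a_j}+\eta r\,\partial_1u_{r,v}\,dx+e\,U_j'(x_1)\,dx_1\otimes\delta_{a_j}.$$

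For small $\eta$, these are positive measures of mass $\mathfrak m$ that dominate $c_0$ times length on the edges. The edge graph is connected and contains the vertices of $\Pi$. Each projection therefore dominates $c_0/\langle p\rangle$ times Lebesgue measure on $\ell_p(\Pi)$, so its quantile function is $\langle p\rangle/c_0$-Lipschitz. The same argument in every unit direction places the normalized measures in $\mathcal L_{A_0}$, with $A_0$ depending only on $d$ and $\eta$.

We discard the null set of $p$ having a zero coordinate. The remaining projections have no atoms, so $F$ and $Q$ are inverse maps between $\ell_p(\Pi)$ and $[0,\mathfrak m]$. Write $F_0=F_{\lambda_0}$ and, for fixed $j$,
$$y_v^e(p,t)=Q_{\nu^e_{j,v}}\big(p,F_0(p,t)\big),\qquad
D_{j,v}=\frac{y_v^1-y_v^0-y_{-v}^1+y_{-v}^0}{2\eta^2h}.$$

**Lemma 8 (phase modulation).** Let $\eta$ be small, let $h\le h_0(\eta)$, and let $v$ be uniform on $\{\pm1\}^K$. For $(p,t)\in\Omega$,
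$$\|D_{j,v}-(\cos\varphi_j)\,T_rv\|_{L^2(v)}\le C\eta.$$

*Proof.* Put $V=\eta h\,T_rv(p,\cdot)$. Since $r^{(d+1)/2}=h$, we have $F_{\nu^e_{j,v}}=F_{\nu^e_{j,0}}+V$.

Suppose first that $|p|>P$. The Lipschitz bound gives $|y_v^e-y_0^e|\le C\langle p\rangle|V(y_0^e)|$, and $y_0^e$ does not depend on $v$. By Lemma 6(b), $\|D_{j,v}\|_{L^2(v)}\le C/(\eta P)=C\eta$ and $\|T_rv\|_{L^2(v)}\le CP^{-2}$, as required.

Now let $|p|\le P$. Lemma 6(b) gives $|V|\le Cr$, $|V'|\le C\eta\le1/2$, and $|V''|\le C/r$. By (4), the point $y=y_v^e$ lies within $1$ of $t$ and solves
$$y+eU(y)+V(y)=t,\qquad U(y)=\eta\omega_j^{-1}\sin\varphi_j(p,y).$$
It follows that $|y-t|\le2(h+|V(t)|)$, so $\|y-t\|_{L^4(v)}\le Ch$. Since $\|V'(t)\|_{L^4(v)}\le Ch/r$, Taylor's formula gives
$$\|V(y)-V(t)\|_{L^2(v)}\le Ch^2/r.\tag{5}$$

Let $\mathrm{id}+g$ be the inverse of $\mathrm{id}+U$ on $\mathbb R$. From $g(t)=-U(t+g(t))$ we get
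$$|g|\le\eta/\omega_j,\qquad g'=-\eta\cos\varphi_j+O(\eta^2),\qquad |g''|\le C\eta/h.$$
We have $y_v^1=(\mathrm{id}+g)(t-V(y_v^1))$ and $y_v^0=t-V(y_v^0)$. By (5), the difference $y_{\pm v}^1-y_{\pm v}^0$ equals $g(t\mp V(t))$ up to an error $Ch^2/r$ in $L^2(v)$. Finally,
$$\frac{g(t-V(t))-g(t+V(t))}{2\eta^2h}=(\cos\varphi_j)\,T_rv+O\big(\eta|T_rv|+\eta|T_rv|^2\big).$$
The claim follows from Lemma 6(b) once $h/r\le\eta^3$. ∎

Define $Y_j(v)\in\mathbb R^N$ by formula (2), with $D_{j,v}$ in place of $(\cos\varphi_j)T_rv$. This vector is odd in $v$. Lemmas 6(a) and 8, with $\iint_\Omega m^2\le C$, give
$$\mathbb E_v|Y_j(v)-\mathsf G_jv|^2\le C\eta^2K.\tag{6}$$

Four squared distances reveal its inner product with $b$. Set
$$\Gamma_{j,v}(b)=\mathsf S(\mu_b,\nu^1_{j,v})-\mathsf S(\mu_b,\nu^0_{j,v})-\mathsf S(\mu_b,\nu^1_{j,-v})+\mathsf S(\mu_b,\nu^0_{j,-v}).$$

**Lemma 9 (linearization).** For $b\in[-1,1]^N$,
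$$\Gamma_{j,v}(b)=\Gamma_{j,v}(0)+4\eta^3h^{d+3/2}r^{d/2}\langle b,Y_j(v)\rangle+\mathcal E_{j,v}(b),$$
where $\mathcal E_{j,v}$ is $Ch^{d+1+d/2}$-Lipschitz and $|\mathcal E_{j,v}|\le Ch^{d+1}$.

*Proof.* Fix $p$ and write $\ell_p(\Pi)=[-t_*,t_*]$. Then $Q_\mu(s)=t_*-\int_{-t_*}^{t_*}\mathbf 1\{s\le F_\mu(t)\}\,dt$. With $\Psi_\nu(s)=\int_0^sQ_\nu$, this gives
$$-2\int Q_\mu Q_\nu\,ds=-2t_*\Psi_\nu(\mathfrak m)+2\int_{-t_*}^{t_*}\Psi_\nu(F_\mu(t))\,dt.$$
The terms $\int Q_{\mu_b}^2$ cancel in $\Gamma_{j,v}$, so only the last integral depends on $b$.

Substitute $F_{\mu_b}=F_0+W_b$, where $W_b=\eta h^{(d+1)/2}T_hb$, and expand $\Psi_\nu$ at $F_0$. The first-order terms sum to the stated inner product. The remainder
$$w\mapsto\Psi_\nu(F_0+w)-\Psi_\nu(F_0)-Q_\nu(F_0)w$$
has derivative at most $C\langle p\rangle|w|$ in absolute value. Since $m\langle p\rangle\le1$, Lemma 6(a) gives
$$|\mathcal E_{j,v}(b)-\mathcal E_{j,v}(b')|\le C(\|W_b\|_2+\|W_{b'}\|_2)\|W_b-W_{b'}\|_2\le Ch^{d+1+d/2}|b-b'|.$$
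Taking $b'=0$ gives the uniform bound. ∎

### A.3 Proof of Theorem 2

Suppose $\xi$ has independent centered coordinates in $[-1,1]$, and $S$ is a function of $\xi$ with at most $2^B$ values. Then
$$\mathbb E\big|\mathbb E[\xi\mid S]\big|^2\le2B.\tag{7}$$
Indeed, for $u=\mathbb E[\xi\mid S=s]$, Jensen's inequality and Hoeffding's lemma give
$$\Pr(S=s)\,e^{|u|^2}\le\mathbb Ee^{\langle u,\xi\rangle}\le e^{|u|^2/2}.$$
Take logarithms and average over $s$.

Set $h=c_1B^{-1/d}$, where the small constant $c_1$ is chosen last. This makes both $h$ and $B/N$ as small as needed. The input distributions below do not depend on the scheme. We may therefore fix its coins and average over them at the end.

**Certificates.** Let $\xi=(v_1,\dots,v_J)$ be uniform on $\{\pm1\}^{JK}$. Let $b$ be the coordinatewise truncation of $\mathsf G\xi/C_1$ to $[-1,1]$, for a large constant $C_1$, and put $S=S(\mu_b)$. Draw a conditionally independent copy $\xi'$ of $\xi$ given $S$, and form $b'$ from it. Then $\mu_b$ and $\mu_{b'}$ have the same sketch.

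By Lemma 7 and (7),
$$\mathbb E|\mathsf G(\xi-\xi')|^2=2\|\mathsf G\|_F^2-2\,\mathbb E\big|\mathsf G\,\mathbb E[\xi\mid S]\big|^2\ge cN.$$
The rows of $\mathsf G$ have bounded norm, so
$$\mathbb E|\mathsf G\xi-C_1b|^2\le C_1^{-2}\sum_i\mathbb E(\mathsf G\xi)_i^4\le CN/C_1^2.$$
For a sufficiently large $C_1(d)$, these two bounds give $\mathbb E|b-b'|^2\ge c'N$. Truncation is nondecreasing and $1$-Lipschitz, so $\langle b-b',\mathsf G(\xi-\xi')\rangle\ge C_1|b-b'|^2$. Exchangeability of $\xi$ and $\xi'$ now yields
$$\mathbb E\langle b-b',\mathsf G\xi\rangle\ge c_2N,$$
with $c_2>0$ independent of $\eta$.

The vectors $Y_j(v_j)-\mathsf G_jv_j$ are independent, and they are centered because they are odd. By (6), their sum has mean squared norm at most $C\eta^2N$. Since $|b-b'|\le2\sqrt N$, we can fix $\eta=\eta(d)$ so small that
$$\mathbb E\sum_j\langle b-b',Y_j(v_j)\rangle\ge c_2N/2.\tag{8}$$

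Let $w_j$ be the total width of the four certificates issued for $\mu_b$ and the queries $\nu^e_{j,\pm v_j}$. The same intervals must be valid for $\mu_{b'}$, so
$$w_j\ge\Gamma_{j,v_j}(b)-\Gamma_{j,v_j}(b').$$
Lemma 9, (8), and $N/J\asymp r^{-d}$ give
$$\mathbb E\,\frac1J\sum_jw_j\ge ch^{d+3/2}r^{-d/2}-Ch^{d+1}=ch^{d+\frac12+\frac1{d+1}}-Ch^{d+1}.\tag{9}$$
The first exponent equals $d\alpha_d$, which is less than $d+1$ because $d\ge2$. For small $c_1$, the right side is therefore at least $cB^{-\alpha_d}$. After averaging over the coins, some fixed pair has expected width at least a quarter of this.

**Estimates.** Now take $b$ uniform on $[-1,1]^N$, and take $(j,v)$ uniform and independent of $b$. Put $\tilde b=b-\mathbb E[b\mid S(\mu_b)]$. Its covariance is at most $\mathrm{Id}/3$. Lemma 7, (7), and (6) give
$$\mathbb E\langle\tilde b,\mathsf G_jv\rangle^2\ge\frac{\|\mathsf G\|_F^2/3-CB}J\ge cK,\qquad
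\mathbb E\langle\tilde b,Y_j(v)-\mathsf G_jv\rangle^2\le C\eta^2K.$$
For small $\eta$, every estimate of $\langle b,Y_j(v)\rangle$ from the sketch and $(j,v)$ thus has root-mean-square error at least $c\sqrt K$.

By Lemma 9 and the Poincaré inequality on the cube, the standard deviation of $\mathcal E_{j,v}(b)$ is at most $Ch^{d+1+d/2}$ for each $(j,v)$. A scheme with error $\varepsilon$ for $\mathsf S$ estimates $\Gamma_{j,v}(b)$ with error at most $4\varepsilon$. Subtracting the known quantity $\Gamma_{j,v}(0)+\mathbb E_b\mathcal E_{j,v}$ shows that
$$4\varepsilon+Ch^{d+1+d/2}\ge ch^{d+3/2}r^{d/2}\sqrt K\ge c'h^{d+3/2}.$$
Since $d\ge2$, this gives $\varepsilon\ge cB^{-1-3/(2d)}$. ∎

### A.4 Proof of Proposition 4

**A weighted embedding.** Work in $L^2(d\sigma\,dt/f(t))$ over $\mathbb S^{d-1}\times(-1,1)$. For $x$ in the ball, put $\chi_x(\theta,t)=\mathbf 1\{\theta^\top x\le t\}-\mathbf 1\{0\le t\}$. Then
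$$\varrho(x,y):=\|\chi_x-\chi_y\|^2=\int\Big|\int_{\theta^\top x}^{\theta^\top y}\frac{dt}{f(t)}\Big|\,d\sigma$$
satisfies the triangle inequality. Recall that $\theta_1$ has density proportional to $(1-t^2)^{(d-3)/2}$.

Along a radius, $\varrho$ is additive and continuous, with total length $2\int_0^1\sigma\{\theta_1>t\}\,dt/f(t)<\infty$. Along a great circle of any centered sphere in the ball, traversed at unit angular speed, the $\varrho$-speed is at most
$$\int\frac{\sqrt{1-\theta_1^2}}{f(\theta_1)}\,d\sigma=C\int_{-1}^1(1-t^2)^{-1/2}\,dt<\infty.$$
Hence $\varrho$ is bounded, and for $\delta\le1$ the set $\{\chi_x\}$ is covered by $C\delta^{-2d}$ Hilbert balls of radius $\delta$.

Carl (1997) shows that if a bounded subset of a Hilbert space has covering numbers $O(\delta^{-q})$, then its closed convex hull has log-covering numbers $O(\delta^{-2q/(q+2)})$. With $q=2d$, the functions $F_\mu-\mathbf 1\{0\le t\}=\int\chi_x\,d\mu$ have log-covering numbers $O(\delta^{-2d/(d+1)})$.

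**Part (a).** It remains to show that two measures in $\mathcal R_A$ satisfy, on each slice,
$$\int_0^1(Q-\tilde Q)^2\,ds\le CA\int(F-\tilde F)^2\,\frac{dt}f.\tag{10}$$
Let $I_s$ be the interval between $Q(s)$ and $\tilde Q(s)$. For almost every $t$, $|F-\tilde F|(t)$ is the measure of $\{s:t\in I_s\}$. Therefore
$$\int(F-\tilde F)^2\,\frac{dt}f=\int_0^1\!\!\int_0^1\int_{I_s\cap I_{s'}}\frac{dt}f\,ds'\,ds.$$

Concavity of $1-t^2$ shows that each outer third of $I_s$ has $\gamma$-mass at least $c\gamma(I_s)$, for some $c=c(d)\le1/2$. If $|s'-s|\le c\gamma(I_s)/A$, the definition of $\mathcal R_A$ then forces $I_{s'}$ to contain the middle third of $I_s$. These $s'$ have measure at least $c\gamma(I_s)/A$. By Cauchy–Schwarz, the integral of $1/f$ over the middle third is at least $|I_s|^2/(9\gamma(I_s))$ when $|I_s|>0$. This proves (10).

**Part (b).** Each slice quantile is absolutely continuous and satisfies $f(Q)\,\partial_sQ\le A$. Substituting $t=Q(s)$ gives
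$$\iint s(1-s)(\partial_sQ)^2\,ds\,d\sigma\le A\iint\frac{F(1-F)}f\,dt\,d\sigma=\frac A2\iint\varrho\,d\mu\,d\mu\le C.$$
The Legendre polynomial of degree $n$ is an eigenfunction of $-\partial_s\,s(1-s)\,\partial_s$ with eigenvalue $n(n+1)$. Projection onto degrees below $2^i$ in $s$ thus has error at most $C2^{-i}$.

Also, $Q_\mu(\theta,s)$ is $1$-Lipschitz in $\theta$. Partition the sphere by the $O(2^{i(d-1)})$ dyadic cubes of side $2^{-i}$ that meet it. Let $P_i$ project onto the functions that are constant in $\theta$ on each cell and polynomial of degree below $2^i$ in $s$. These projections have the required rank and error. ∎

### A.5 Proof of the estimate bound in Theorem 3

Keep $h=2^{-n}$ and the blocks $\Delta_i$ of Section 4.2, except that now $\Delta_{n+1}=P_{(d+2)n}-P_n$. The omitted tail changes inner products on $\mathcal Q$ by $O(h^{2d+4})$. Squared norms can be stored accurately enough in $O(n)$ bits, so it suffices to estimate $\langle x,y\rangle$ for $x,y\in\mathcal Q$.

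For $i\le n$, let $Z_ix$ be the coordinates of $\Delta_ix$ in an orthonormal basis. Let $Z_{n+1}$ be $\Delta_{n+1}$ followed by a shared Gaussian matrix with $h^{-d}$ rows and independent centered entries of variance $h^d$.

Put $\delta=h^{(d+1)/2}$. The sketch stores a nearest point $\hat x$ of a $\delta$-net in $\mathcal Q$, using $O(h^{-d})$ bits. It also stores each coordinate of $Z_i(x-\hat x)$, rounded independently and without bias to an adjacent multiple of $s_i=\delta h^{d/2}4^{i-n}$.

Except with probability $\exp(-ch^{-d})$, every $Z_i(x-\hat x)$ has norm at most $2\delta$. Block $i$ is then an integer vector of dimension $O(2^{id})$ and $\ell_1$-norm $O(2^{id}2^{(n-i)(d/2+2)})$. It takes $O(2^{id}(n+2-i))$ bits, for a total of $O(h^{-d})$. The exceptional event is negligible once the output is truncated to $[0,4]$.

Let $\tilde x_i$ be $Z_i\hat x$ plus the rounded block, and likewise for $y$. Estimate $\langle x,y\rangle$ by
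$$\sum_i\langle\tilde x_i,\tilde y_i\rangle-\mathcal B(\hat x,\hat y),\qquad
\mathcal B(u,u')=\langle Z_{n+1}u,Z_{n+1}u'\rangle-\langle\Delta_{n+1}u,\Delta_{n+1}u'\rangle.$$
Rounding contributes root-mean-square error at most
$$C\sum_i\big(s_i2^{-i}+s_i^22^{id/2}\big)\le C\delta h^{1+d/2}.$$
The remaining error is $\mathcal B(x-\hat x,y)+\mathcal B(\hat x,y-\hat y)$. It obeys the same bound, because
$$\mathbb E\,\mathcal B(u,u')^2\le2h^d\|\Delta_{n+1}u\|^2\|\Delta_{n+1}u'\|^2.$$
Since $\delta h^{1+d/2}=h^{d+3/2}$, taking $h\asymp B^{-1/d}$ completes the proof. ∎

### A.6 Proof of Corollary 5

The certificate argument in A.3 involves at most $e^{CN}$ pairs. Inequality (9) survives a change of $O(h^{d+1})$ in each target value.

For (a), replace each measure by a finitely supported one within $W_2$-distance $h^{d+1}$.

For (c), apply Hoeffding's inequality and a union bound. Once $L\ge CNh^{-2d-2}\asymp B^{3+2/d}$, with probability at least $1/2$ we have $|\mathrm{SW}_{2,\Theta}^2-\mathrm{SW}_2^2|\le h^{d+1}$ on all these pairs.

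For (b), repeat A.4 with $\sigma$ uniform on $\Theta$ and $\gamma$ uniform on $[-1,1]$. Now $\varrho(x,y)\le2|x-y|$, so Proposition 4 holds on $\mathcal L_A$ with constants independent of $\Theta$. The proof in Section 4.2 then applies unchanged. ∎
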